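# A Sharp Compression Fidelity Threshold for Distributed Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider $n$ nodes that minimize the average of convex functions on $\mathbb R^d$ by exchanging vectors compressed with fidelity $\omega$. On a fixed graph with a given spectral gap, every $\omega>0$ allows a given accuracy to be reached in a number of rounds independent of $n$ and $d$. Li and Xu observed that CHOCO-SGD can diverge when the fidelity is low or the topology changes. We prove that time-varying networks have a fidelity threshold that belongs to the problem itself, and that it equals $1/2$. For $\omega>1/2$, we give an accelerated algorithm with linear speedup whose guarantee does not deteriorate with $n$ or $d$. For $\omega<1/2$, no algorithm has such a guarantee against worst-case compression operators, even with nonlinear messages, unlimited memory, private randomness and advance knowledge of the graphs. On large expander networks, constant accuracy then costs $d$ rounds up to logarithmic factors, as if each message carried one bit. More generally, if every message carries an uncompressed tag with $K$ possible values, the threshold is exactly $1/(K+1)$. About $\log_2(1/\omega)$ extra bits per message are therefore necessary and sufficient for arbitrary compression.

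**KEYWORDS**

Distributed stochastic optimization; compression fidelity threshold; time-varying topology; lower bound; list decoding

## 1 Introduction

In decentralized learning, each node keeps its own data and talks only to its current neighbors. The common goal is to find

$$\mathbf x^*\in\arg\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\qquad f_i(\mathbf x)=\mathbb E_\zeta F_i(\mathbf x,\zeta),\tag{1}$$

where $f_i$ is available only to node $i$. Since $d$ is large, transmitted vectors are compressed. The usual theory describes a compression operator by one number, its fidelity $\omega\in(0,1]$, and seeks guarantees that hold for all operators of that fidelity.

Li and Xu [1] studied CHOCO-SGD [2], with unit consensus step size, on non-strongly convex objectives. They proved convergence when $\omega$ exceeds a bound that tends to one as $n$ grows. Their experiments diverged at $\omega=0.4$ on a fixed graph, and even at $\omega=0.9$ when the graph changed between iterations. They asked for an improved algorithm that tolerates arbitrary fidelity.

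On a fixed graph, a smaller consensus step size is enough [2,3]. The sender knows its compression error and can correct it in later messages. On a changing graph, however, the neighbor who received the error may be gone. This leaves a basic question: is there a fidelity threshold that no redesign of the algorithm can remove?

We call a guarantee *scalable* if the number of rounds needed for a given accuracy and spectral gap is bounded independently of $n$ and $d$. Our contributions are the following.

- We prove that scalable guarantees on time-varying networks exist for $\omega>1/2$ and do not exist for $\omega<1/2$. With a $K$-valued tag on each message, the threshold becomes $1/(K+1)$ (Theorem 4.1).
- Above the threshold, we give an algorithm with error $O(1/\sqrt{nT})+\tilde O(1/(\delta T)^2)$ after $T$ rounds, on every graph sequence with spectral gap $\delta$. It stores no copies of neighbors' parameters. With $\lfloor4/\omega\rfloor$ tag values, it handles any $\omega$ at a communication slowdown of $\tilde O(1/\omega)$ (Theorem 4.2).
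- Below the threshold, we show that every algorithm needs $\Omega(\min\{\log n,\ d/\mathrm{polylog}\,d\})$ rounds for constant accuracy (Theorem 5.1). This is nearly tight, since $O(\min\{\log n\log(nd),\ d\})$ rounds suffice.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm of a matrix. We set $[K]=\{1,\dots,K\}$, $J=\mathbf 1\mathbf 1^{\mathrm T}/n$ and $\rho=\sqrt{1-\omega}$. Logarithms are natural unless a base is shown.

## 2 Related Work

**Compression on fixed graphs.** Koloskova et al. [2] obtained linear convergence of compressed gossip for every $\omega>0$. Toghani and Uribe [3] treated arbitrary fidelity on fixed directed graphs, including non-strongly convex objectives, and left time-varying networks for future work. Later methods weaken the assumptions on the data and improve the rates [4,5].

**Time-varying graphs.** Results are available for particular operators, such as uniform quantization [6] and sparsification [7]. The closest algorithmic work is TiCoPD [8]. It allows general contractive operators on independently sampled subgraphs of a fixed graph. It keeps a state for every link, and its bounds depend on the underlying graph and the link probabilities.

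**Lower bounds.** For server-based optimization, Huang et al. [9] and He et al. [10] proved a slowdown of $1/\omega$ for zero-respecting or linear-span algorithms. Kovalev et al. [11] gave lower bounds for time-varying networks without compression. None of these results exhibits a fidelity threshold.

**Coding theory.** The value $1/(K+1)$ is the Plotkin point of spherical codes with list size $K$ [12,13]. Lemmas 3.1 and 5.1 are versions of this classical fact. Confusing a receiver with a second plausible message is the symmetrization argument for arbitrarily varying channels [14]. Resolving a list through side information or a shared key follows [15,16].

These one-link results do not give a network lower bound. Our senders see their own errors, which removes the threshold on any long-lived link. They can also exchange what they have seen and adapt to it, while the operators must mislead a constant fraction of all nodes simultaneously. We handle this through a Ramsey-type lemma for distributions and a fixed-point construction. Table 1 compares the results.

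**Table 1:** Results for general contractive compression operators

| Literature | Graph | Fidelity | Result |
|---|---|---|---|
| [1] | Fixed | $1-\omega=O(\delta^2/n^3)$ | $O(1/\sqrt{nT})$, convex |
| [2,3] | Fixed | Any | Convergence, strongly convex or convex |
| [8] | Random subgraphs | Any | $O(1/\sqrt{nT})$, non-convex, link-dependent constants |
| This work | Any sequence with gap $\delta$ | $\omega>\frac1{K+1}$ | Scalable accelerated rate, convex |
| This work | An expander sequence | $\omega<\frac1{K+1}$ | No scalable algorithm |

## 3 Coded-SGD Algorithm

We first specify the communication model and then describe the algorithm. In round $t$, the nodes are connected by an undirected graph $\mathcal G_t$ with weight matrix $A_t=(a_{ij}(t))$, and node $i$ has a compression operator $Q_{i,t}$. The graphs and operators are fixed before the execution. The algorithm knows only the following about the operators.

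**Assumption 3.1.** Different evaluations are independent, and for all $i$, $t$ and $\mathbf v$,

$$\mathbb E\|Q_{i,t}(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2 .$$

**Definition 3.1.** Fix an integer $K\ge1$ and a number $B\ge1$. In each round of an *algorithm*, node $i$ acts as follows.

1. It may sample one stochastic gradient.
2. It chooses a vector $\mathbf v$ with $\mathbf v=0$ or $e^{-B}\le\|\mathbf v\|\le e^B$.
3. It evaluates $Q_{i,t}$ at $\mathbf v$, repeatedly if it wishes, and selects one output $\mathbf q$.
4. It sends $\mathbf q$ and a tag in $[K]$ to its current neighbors.

Memory and local computation are unlimited. A node may make private random choices, with finitely many possible outcomes per round. The tag is a prescribed function of $(i,t,\mathbf v,\mathbf q)$. In an algorithm without random choices, the tag may also depend on the node's entire history.

The case $K=1$ is the usual model, in which only $Q(\mathbf v)$ is sent. The range condition expresses a bounded floating-point exponent. Without it, the order of magnitude of $\|\mathbf v\|$ could carry unlimited error-free information.

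By Assumption 3.1, repeated evaluation almost surely produces an output with $\|\mathbf q-\mathbf v\|\le\rho\|\mathbf v\|$. We call such an output *acceptable*. For deterministic operators such as Top-$k$, one evaluation suffices. All our results remain true if repetition is forbidden and every output is required to be acceptable.

Our algorithm submits codewords to the operator, so that a new neighbor can decode a message without any history.

**Lemma 3.1.** Let $\ell\ge1$ be an integer with $a=(\ell+1)\omega>1$, and put

$$r=r(\ell,\omega)=\frac{a-1-\log a}{2(\ell+1)}.\tag{2}$$

There are distinct unit vectors $\mathbf c(s)\in\mathbb R^d$, indexed by $s\in\{0,1\}^{\lfloor rd\rfloor}$, such that every closed ball of radius $\rho$ contains at most $\ell$ of them.

The proof is in Appendix A.

**Example 3.1.** Two choices of $\ell$ will be used.

- For $\omega>1/2$, we have $r(1,\omega)\ge(2\omega-1)^2/16$, because $u-\log(1+u)\ge u^2/4$ on $[0,1]$.
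- For any $\omega$, we have $r(\lfloor4/\omega\rfloor,\omega)\ge\omega/5$, because $(a-1-\log a)/a\ge2/5$ for $a\ge4$.

We also use Kashin's representation [17]. There is an absolute constant $C_0\ge1$ and, for every $d$, a matrix $U\in\mathbb R^{d\times2d}$ with $\|U\|_2\le1$, such that each $\mathbf w\in\mathbb R^d$ equals $U\mathbf u$ for some $\mathbf u$ with $\|\mathbf u\|_\infty\le C_0\|\mathbf w\|/\sqrt{2d}$.

**Algorithm 1: Coded gossip, at node $i$**

Input: $\mathbf w_i$ with $\|\mathbf w_i\|\le H$, integers $S$ and $b\le rd$, and the code of Lemma 3.1 with $\ell=K$.

1. Set $h=C_0H/\sqrt{2d}$ and find $\mathbf u_i\in[-h,h]^{2d}$ with $U\mathbf u_i=\mathbf w_i$.
2. Divide the $2d$ coordinates into blocks of size $\lfloor rd/b\rfloor$, the last possibly smaller.
3. For each block, do the following in $S$ consecutive rounds $t$.
   - Round each coordinate of the block to the nearest midpoint of $2^b$ equal subintervals of $[-h,h]$. Write the result $\hat{\mathbf u}_i$ as a binary word $s_i$, padded with zeros.
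   - Obtain an acceptable output $\mathbf q_i$ for $\mathbf c(s_i)$.
   - Send $\mathbf q_i$. The tag is the lexicographic position of $s_i$ in $\{s:\|\mathbf c(s)-\mathbf q_i\|\le\rho\}$.
   - Recover $\hat{\mathbf u}_j$ from each neighbor's message and replace the block by $\sum_ja_{ij}(t)\hat{\mathbf u}_j$.
4. Return $U\mathbf u_i$.

The outer loop is Lan's accelerated stochastic method [18], with several gossip rounds per step as in [19]. Let $\Pi_R$ denote projection onto the ball of radius $R$ about the origin.

**Algorithm 2: Coded-SGD, at node $i$**

Input: $N,\gamma,R,H$, and an averaging routine that uses $\tau$ rounds. Set $\mathbf x_{i,0}=\mathbf z_{i,0}=0$.

For $k=1,\dots,N$, with $\alpha_k=2/(k+1)$:

1. Set $\mathbf y_{i,k}=(1-\alpha_k)\mathbf x_{i,k-1}+\alpha_k\mathbf z_{i,k-1}$.
2. Let $\mathbf g_{i,k}$ be the mean of $\tau$ stochastic gradients at $\mathbf y_{i,k}$.
3. Run the routine on $\mathbf w_{i,k}=\Pi_H(\mathbf z_{i,k-1}-\gamma k\,\mathbf g_{i,k})$, obtaining $\mathbf w'_{i,k}$.
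4. Set $\mathbf z_{i,k}=\Pi_R(\mathbf w'_{i,k})$ and $\mathbf x_{i,k}=(1-\alpha_k)\mathbf x_{i,k-1}+\alpha_k\mathbf z_{i,k}$.

Return $\mathbf x_{i,N}$. The total number of rounds is $2N\tau$.

## 4 Convergence Analysis for Non-Strongly Convex Objectives

We use the assumptions of [1], with the graph condition imposed in every round.

**Assumption 4.1.** Each $A_t$ is nonnegative, doubly stochastic, and supported on the diagonal and the edges of $\mathcal G_t$. Moreover, $\|A_t-J\|_2\le1-\delta$.

**Assumption 4.2.** Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer with $\|\mathbf x^*\|\le R$.

**Assumption 4.3.** Gradient samples are independent and unbiased, with $\mathbb E\|\nabla F_i(\mathbf x,\zeta)\|^2\le M^2$ and $\mathbb E\|\nabla F_i(\mathbf x,\zeta)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$.

We measure the quality of the models that the nodes actually return:

$$\mathrm{Err}=\frac1n\sum_{i=1}^n\mathbb Ef(\mathbf x_i^{\rm out})-f(\mathbf x^*).$$

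For $L=R=M=\sigma=1$, let $T^*(n,d)$ be the least $T\ge1$ such that some $T$-round algorithm has $\mathrm{Err}\le\varepsilon$ whenever Assumptions 3.1 and 4.1–4.3 hold. The following is our main result.

**Theorem 4.1.** Fix $K\ge1$, $B\ge1$, $\omega\in(0,1]$, $\delta\in(0,1/50]$ and $\varepsilon\in(0,1/100]$. There are constants $c,C>0$, independent of $n$ and $d$, with the following properties.

(a) If $\omega>\frac1{K+1}$, then $T^*(n,d)\le C$ for all $n$ and $d$.

(b) If $\omega<\frac1{K+1}$, then for all even $n$ and all $d\ge3$,

$$c\min\Big\{\log n,\ \frac d{(\log d)^C}\Big\}\ \le\ T^*(n,d)\ \le\ C\min\{\log n\log(nd),\ d\}.\tag{3}$$

Thus $\sup_nT^*(n,d)$ jumps from $O(1)$ to $\tilde\Theta(d)$ at the threshold. If $1/\omega$ is not an integer, the least number of tag values that permits a scalable guarantee is exactly $\lfloor1/\omega\rfloor$.

**Remark 4.1.** The threshold is caused by the changing links. On a fixed graph, a sender can repeatedly transmit the residual of a unit codeword until its norm is at most $1/2$. This takes at most $\lceil(\log4)/\omega\rceil$ rounds and simulates fidelity $3/4$. Hence conclusion (a) holds on fixed graphs for every $\omega>0$.

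We prove the upper bounds here and the lower bound in Section 5. Call an averaging routine *$\xi$-accurate* if, for every $H$ and all inputs of norm at most $H$ with mean $\bar{\mathbf w}$, its outputs satisfy

$$\frac1n\sum_i\mathbb E\|\mathbf w_i'-\bar{\mathbf w}\|^2\le\xi^2H^2 .$$

**Lemma 4.1.** Let Assumptions 3.1 and 4.1 hold, and let $0<\xi\le1$.

(a) Suppose $\omega>1/(K+1)$. Put $r=r(K,\omega)$ and

$$S=\Big\lceil\frac1\delta\log\frac{2C_0}\xi\Big\rceil,\qquad b=\Big\lceil\log_2\frac{2C_0S}\xi\Big\rceil,\qquad\tau=S\Big\lceil\frac{4b}r\Big\rceil.\tag{4}$$

If $rd\ge b$, then Algorithm 1 is $\xi$-accurate and uses at most $\tau$ rounds.

(b) For every $\omega>0$, there is a $\xi$-accurate routine without tags that uses $2dS'$ rounds, where $S'$ depends only on $\xi$ and $\delta$.

The proof is in Appendix B.

**Theorem 4.2.** Let Assumptions 3.1 and 4.1–4.3 hold, and let $\omega>1/(K+1)$. Given $T$, put

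$$\theta=\frac R{12T^2},\qquad G=R+\frac{TM}{4L},\qquad H=\frac{G^2}\theta,\qquad\xi=\frac\theta H.$$

Take $S,b,\tau$ from (4), and suppose $rd\ge b$. With $N=\lfloor T/(2\tau)\rfloor$ and $\gamma=\min\{\frac1{4L},\frac{R\sqrt{n\tau}}{\sigma N^{3/2}}\}$, Coded-SGD uses at most $T$ rounds and satisfies

$$\mathrm{Err}\le\frac{16\sigma R}{\sqrt{nT}}+\frac{272LR^2\tau^2}{T^2}.\tag{5}$$

Here $b=O(\Lambda)$ and $\tau=O(\Lambda^2/(r\delta))$, where $\Lambda=\log(T+1/\delta+M/(LR))$.

The first term is the statistical rate of centralized SGD. Compression and topology enter only the second term. The condition $rd\ge b$ says that a message can hold one $b$-bit number.

**Proof.** If $N=0$, the output is zero and $\mathrm{Err}\le LR^2/2$, which implies (5). For $N\ge1$, we prove

$$\mathrm{Err}\le\frac{17LR^2}{N^2}+\frac{8\sigma R}{\sqrt{n\tau N}}.\tag{6}$$

The argument applies to any $(\theta/H)$-accurate routine, provided $\theta\le R/(12N^2)$, $G\ge R+NM/(4L)$ and $H=G^2/\theta$.

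Let $\bar{\mathbf w}_k=\frac1n\sum_i\mathbf w_{i,k}$. Define reference sequences by $\mathbf x_0=\mathbf z_0=0$ and

$$\mathbf y_k=(1-\alpha_k)\mathbf x_{k-1}+\alpha_k\mathbf z_{k-1},\qquad\mathbf z_k=\Pi_R(\bar{\mathbf w}_k),\qquad\mathbf x_k=(1-\alpha_k)\mathbf x_{k-1}+\alpha_k\mathbf z_k .$$

Projection is nonexpansive, so $\frac1n\sum_i\mathbb E\|\mathbf z_{i,k}-\mathbf z_k\|^2\le\theta^2$. By convexity, the same bound holds for $\mathbf x_{i,k}-\mathbf x_k$ and $\mathbf y_{i,k}-\mathbf y_k$.

The noise $\mathbf n_k=\frac1n\sum_i(\mathbf g_{i,k}-\nabla f_i(\mathbf y_{i,k}))$ has conditional mean zero and second moment at most $\sigma^2/(n\tau)$. Define $\mathbf e_k$ by

$$\bar{\mathbf w}_k=\mathbf z_{k-1}-\gamma k\big(\nabla f(\mathbf y_k)+\mathbf n_k\big)+\mathbf e_k .$$

There are three contributions to $\mathbb E\|\mathbf e_k\|$. Clipping contributes at most $G^2/H=\theta$, since $\|\Pi_H(\mathbf w)-\mathbf w\|\le\|\mathbf w\|^2/H$ and each vector being clipped has second moment at most $G^2$. The differences $\mathbf z_{i,k-1}-\mathbf z_{k-1}$ contribute at most $\theta$. The different gradient points contribute at most $\gamma kL\theta$. Hence $\mathbb E\|\mathbf e_k\|\le3k\theta$.

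Put $\Delta_k=f(\mathbf x_k)-f(\mathbf x^*)$, $D_k=\|\mathbf z_k-\mathbf x^*\|^2$ and $\mathbf p_k=\mathbf z_k-\mathbf z_{k-1}$. Smoothness and convexity give

$$\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\alpha_k\langle\nabla f(\mathbf y_k),\mathbf z_k-\mathbf x^*\rangle+\tfrac12L\alpha_k^2\|\mathbf p_k\|^2.\tag{7}$$

The projection inequality $\langle\bar{\mathbf w}_k-\mathbf z_k,\mathbf x^*-\mathbf z_k\rangle\le0$ gives

$$\gamma k\langle\nabla f(\mathbf y_k)+\mathbf n_k,\mathbf z_k-\mathbf x^*\rangle\le\tfrac12\big(D_{k-1}-D_k-\|\mathbf p_k\|^2\big)+2R\|\mathbf e_k\|.\tag{8}$$

Multiply (7) by $\gamma k(k+1)/2$. Its last term becomes at most $\|\mathbf p_k\|^2/4$. Substitute (8), and use $\mathbb E\langle\mathbf n_k,\mathbf z_{k-1}-\mathbf x^*\rangle=0$ and $-\gamma k\langle\mathbf n_k,\mathbf p_k\rangle\le\gamma^2k^2\|\mathbf n_k\|^2+\|\mathbf p_k\|^2/4$. This yields

$$\frac{\gamma k(k+1)}2\mathbb E\Delta_k\le\frac{\gamma k(k-1)}2\mathbb E\Delta_{k-1}+\frac{\mathbb E(D_{k-1}-D_k)}2+\frac{\gamma^2k^2\sigma^2}{n\tau}+6Rk\theta .$$

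Summing over $k$, and using $D_0\le R^2$ and $6R\theta N^2\le R^2/2$, we obtain

$$\mathbb E\Delta_N\le\frac{2R^2}{\gamma N^2}+\frac{2\gamma N\sigma^2}{n\tau}\le\frac{8LR^2}{N^2}+\frac{4\sigma R}{\sqrt{n\tau N}}.$$

Finally, smoothness and $\|\nabla f(\mathbf x_N)\|^2\le2L\Delta_N$ imply

$$f(\mathbf x_{i,N})-f(\mathbf x^*)\le2\Delta_N+L\|\mathbf x_{i,N}-\mathbf x_N\|^2 .$$

Averaging proves (6). Since $N\ge T/(4\tau)$, (5) follows. ∎

Below the threshold, tags can be replaced by a preliminary phase whose length grows with $n$.

**Proposition 4.1.** Let Assumptions 3.1 and 4.1–4.3 hold with any $\omega>0$. Take the parameters of Theorem 4.2 with $r=\omega/10$. Put $\ell=\lfloor4/\omega\rfloor$ and $\beta=\lceil\log_2(2\ell nT^3)\rceil$, and suppose $rd\ge\max\{b,\beta\}$. Then an algorithm without tags attains (5), with $274$ in place of $272$, using

$$T+O\big(\delta^{-1}\log(2n)\,(\beta+\log d)\big)$$

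rounds.

The proof is in Appendix C.

**Proof of the upper bounds in Theorem 4.1.** Choose $N$, depending only on $\varepsilon$, so that (6) is at most $\varepsilon$. Then $\xi$ can also be chosen depending only on $\varepsilon$. Lemma 4.1(b) gives $T^*(n,d)=O(d)$ for every $\omega$.

Above the threshold, Lemma 4.1(a) gives $T^*=O(1)$ for $d\ge b/r$. The $O(d)$ bound covers the remaining dimensions. This proves (a).

For (b), apply Proposition 4.1 with a sufficiently large constant $T$. It gives $O(\log n\log(nd))$ rounds when $d$ exceeds a constant multiple of $\log n$. For smaller $d$, the $O(d)$ bound is already $O(\log n)$. ∎

## 5 Necessity of the Fidelity Threshold

The following theorem supplies the lower bound in (3).

**Theorem 5.1.** Let $0<\omega<1/(K+1)$. There are $c,C>0$, depending only on $K$ and $\omega$, such that the following holds. Suppose $n$ is even, $d\ge3$, and

$$1\le T\le c\min\Big\{\log n,\ \frac d{B(\log d)^C}\Big\}.\tag{9}$$

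Then there is a sequence of connected graphs of maximum degree five, satisfying Assumption 4.1 with $\delta=1/50$, with this property. For every $T$-round algorithm, there are deterministic operators satisfying Assumption 3.1, and objectives satisfying Assumptions 4.2–4.3 with $L=R=M=1$ and $\sigma=0$, for which

$$\mathrm{Err}\ge3/256 .$$

This holds even if each node knows the whole graph sequence and its entire local function.

In the construction, half of the nodes know the minimizer. Each remaining node is assigned a decoy, and the operators try to make all its incoming messages equally consistent with the minimizer and the decoy.

### 5.1 Confusable Messages

A *move* is a pair $\mu=(\mathbf v,g)$, where $\mathbf v$ is a permitted vector and $g$ assigns a tag to each acceptable output. Its set of possible messages is

$$O(\mu)=\{(\mathbf q,g(\mathbf q)):\|\mathbf q-\mathbf v\|\le\rho\|\mathbf v\|\}.$$

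Two moves are *separated* if these sets are disjoint. No move is separated from itself.

**Lemma 5.1.** If $\omega<1/(K+1)$, there are constants $C_1$ and $p$, depending only on $K$ and $\omega$, such that the moves can be divided into at most $C_1B$ classes, none containing more than $p$ pairwise separated moves.

**Proof.** Put $\eta=\frac12(\frac1{K+1}-\omega)$, $\rho_1=\sqrt{1-\omega-\eta}$ and $s=\rho-\rho_1>0$. Use one class for $\mathbf v=0$, and cover the other permitted norms by intervals $[a,(1+s)a)$. This gives at most $2+2B/\log(1+s)$ classes.

It suffices to find, in any sufficiently large set of moves from one class, $K+1$ moves with a common acceptable output. Two of them assign it the same tag and so are not separated. For the zero class this is immediate.

For another class, consider the directions $\mathbf u=\mathbf v/\|\mathbf v\|$. If $j\ge2$ of them have pairwise inner products below $-\eta$, then $0\le\|\sum\mathbf u\|^2<j-j(j-1)\eta$, so $j<1+1/\eta$. By Ramsey's theorem, there is $p=p(K,\eta)$ such that among any $p+1$ moves, some $K+1$ have directions $\mathbf u_j$ with pairwise inner products at least $-\eta$.

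Let $\mathbf z=\sum_j\lambda_j\mathbf u_j$ be the point of least norm in their convex hull. Then

$$\|\mathbf z\|^2\ge\sum_j\lambda_j^2-\eta\ge\omega+\eta,\qquad\langle\mathbf u_j,\mathbf z\rangle\ge\|\mathbf z\|^2 .$$

Hence $\|\mathbf u_j-\mathbf z\|^2\le1-\|\mathbf z\|^2\le\rho_1^2$. Therefore $\|\mathbf v_j-a\mathbf z\|\le sa+\rho_1a\le\rho\|\mathbf v_j\|$, and $a\mathbf z$ is a common acceptable output. ∎

The moves in our construction are random, so we need a version for distributions. For laws $\nu,\nu'$ on a finite set $\Omega$ of moves, let $D(\nu,\nu')$ be the least probability of a separated pair under a coupling of $\nu$ and $\nu'$. Apply max-flow min-cut to the bipartite graph of nonseparated pairs, with vertex capacities $\nu$ and $\nu'$. This gives

$$D(\nu,\nu')=\max_{V,V'}\{\nu(V)+\nu'(V')-1\},\tag{10}$$

where every element of $V$ is separated from every element of $V'$, and empty sets are allowed. In particular, $D$ is continuous.

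**Lemma 5.2.** Suppose $\Omega$ is divided into at most $m$ classes, none containing more than $p$ pairwise separated moves. There is $N_0$, depending only on $T,m,p$, with

$$\log N_0=O_p\big(Tm\log^{p+1}(4Tm)\big),$$

such that every indexed family of at least $N_0$ tuples $(\nu_1^x,\dots,\nu_T^x)$ of laws on $\Omega$ has indices $x\ne x'$ satisfying

$$D(\nu_t^x,\nu_t^{x'})\le\frac1{4T}\qquad\text{for all }t\in[T].$$

**Proof.** Let $h$ be the least positive integer with $2^h\ge8Tm(h+1)^p$. Then $h=O_p(\log(4Tm))$. Put

$$\Gamma=m(h+1)^p,\qquad\beta=\frac1{8T\Gamma},\qquad N_0=2\beta^{-5T\Gamma}.$$

Note that $2^{-h}\le\beta$. Suppose that a family of at least $N_0$ tuples has no pair as required.

We maintain a subfamily $F$ and, for each $t$, a partition of $\Omega$ into cells. Initially the cells are the classes. A step splits one cell into a plus part and a minus part. Thus each cell has an address, a word over $\{+,-\}$, within its class. For every cell $Z$ of partition $t$, we maintain three properties.

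1. For all $x,x'\in F$, $|\nu_t^x(Z)-\nu_t^{x'}(Z)|\le\beta$.
2. If the address has $j$ minus signs, then $\nu_t^x(Z)\le2^{-j}$ for all $x\in F$.
3. If the address has $j$ plus signs, then the class contains $j$ pairwise separated moves, each separated from every element of $Z$.

We will split only cells with fewer than $h$ minus signs and at most $p-2$ plus signs. Such an address is specified by at most $p-1$ possibly empty runs of minus signs. Hence each class undergoes at most $h+\dots+h^{p-1}<(h+1)^p$ splits. Each partition therefore has at most $\Gamma$ cells, and fewer than $T\Gamma$ splits can occur in total.

To establish property 1 initially, divide $[0,1]$ into $1/\beta$ equal intervals and apply the pigeonhole principle to the class masses. This retains a fraction at least $\beta^{Tm}$ of the family.

We now show that a split is possible whenever $|F|\ge2$. For distinct $x,x'\in F$, choose $t$ with $D(\nu_t^x,\nu_t^{x'})>1/(4T)=2\Gamma\beta$, and take maximizing sets $V,V'$ in (10). By property 1,

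$$\sum_Z\max\{\nu_t^x(Z),\nu_t^{x'}(Z)\}\le1+\Gamma\beta .$$

Some cell $Z$ consequently satisfies

$$\nu_t^x(V\cap Z)+\nu_t^{x'}(V'\cap Z)>\max\{\nu_t^x(Z),\nu_t^{x'}(Z)\}+\beta.\tag{11}$$

Both terms on the left exceed $\beta$. Name the two indices so that the first term is the larger one.

For $\mu\in Z$, let $Z^+(\mu)$ consist of the elements of $Z$ separated from $\mu$. Call $\mu$ *good for $x$* if

$$\nu_t^x(Z^+(\mu))>\max\{\beta,\ \nu_t^x(Z)/2\}.$$

By (11), every element of $V'\cap Z$ is good for $x$. Thus a sample from $\nu_t^{x'}$ lies in $Z$ and is good for $x$ with probability greater than $\beta$.

There are at least $|F|^2/4$ unordered pairs and at most $|F|T\Gamma$ triples $(x',t,Z)$. One triple therefore occurs for at least $2\beta|F|$ indices $x$. Averaging over a sample from its law, we find one $\mu\in Z$ that is good for at least $\beta^2|F|$ indices.

Keep these indices, and split $Z$ into the plus part $Z^+(\mu)$ and the minus part $Z\setminus Z^+(\mu)$. Goodness preserves property 2. Adding $\mu$ to the separated moves of the plus part preserves property 3. Pigeonholing the two new masses restores property 1, at the cost of another factor $\beta^2$.

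This split is permitted. Indeed, $\nu_t^x(Z)>\beta\ge2^{-h}$ for the retained indices, so the address of $Z$ has fewer than $h$ minus signs. Also, $Z$ contains a separated pair, so property 3 allows at most $p-2$ plus signs.

After $j\le T\Gamma$ steps, we still have $|F|\ge N_0\beta^{Tm+4j}\ge2$. We can therefore perform $T\Gamma$ splits, a contradiction. ∎

### 5.2 Proof of Theorem 5.1

**The objectives.** Lemma 3.1, applied with list size one and fidelity $3/4$, gives a set $\mathcal X$ of $2^{\lfloor d/64\rfloor}$ unit vectors with pairwise distances greater than one. Take $C=p+1$ and a sufficiently small $c$ in (9). Then Lemmas 5.1 and 5.2 give

$$N_0\le|\mathcal X|/4.\tag{12}$$

By decreasing $c$, we may also assume that $n$ exceeds any required absolute constant and that $60^T\le n/8$.

Divide the nodes equally into *core nodes* and *leaves*. Let $\phi(s)=s^2/2$ for $0\le s\le1$ and $\phi(s)=s-1/2$ for $s>1$. For $x\in\mathcal X$, give each core node the function $\mathbf y\mapsto\phi(\|\mathbf y-x\|)$ and each leaf the zero function. These functions are convex, $1$-smooth and $1$-Lipschitz. The global objective is $f^x(\mathbf y)=\frac12\phi(\|\mathbf y-x\|)$, with minimum zero at $x$. Since $\phi$ is convex and increasing,

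$$f^x(\mathbf y)+f^{x'}(\mathbf y)\ge\phi(1/2)=1/8\qquad\text{for }x\ne x'.\tag{13}$$

**The graphs.** By Friedman's theorem [20], for every sufficiently large number of vertices there is a $4$-regular graph whose second adjacency eigenvalue is at most $7/2$. Place such a graph on the core. In round $t$, join each leaf $i$ to the core node $\pi_t(i)$, where $\pi_t$ is a bijection chosen below.

Each Laplacian eigenvalue $\lambda$ of the core contributes to the Laplacian $\mathcal L_t$ of $\mathcal G_t$ the eigenvalues of

$$\begin{pmatrix}\lambda+1&-1\\-1&1\end{pmatrix}.$$

For $\lambda=0$, these are $0$ and $2$. Every other $\lambda$ lies in $[1/2,8]$, and then both eigenvalues lie in $[\lambda/(\lambda+2),\lambda+2]\subseteq[1/5,10]$. Thus $A_t=\mathbf I-\mathcal L_t/10$ satisfies Assumption 4.1 with $\delta=1/50$.

We next define sets that record possible influence. Put $I_0(u)=\{u\}$. For a leaf $i$ and a core node $j$, put

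$$I_t(i)=I_{t-1}(i)\cup I_{t-1}(\pi_t(i)),\qquad I_t(j)=\bigcup_{j'}\big(I_{t-1}(j')\cup I_{t-1}(\pi_t^{-1}(j'))\big),$$

where $j'$ ranges over $j$ and its four core neighbors. Each new set is a union of at most ten old sets, and each old set is used in at most six new sets. Hence $|I_t(u)|\le10^t$, and each node belongs to at most $6^t$ of the sets at time $t$.

Call leaf $i$ *fresh* if $I_{t-1}(i)\cap I_{t-1}(\pi_t(i))=\emptyset$ for all $t\le T$. If the bijections are independent and uniform, a leaf fails to be fresh with probability at most

$$\sum_{t=1}^T\frac{60^{t-1}}{n/2}\le\frac14 .$$

Fix bijections with at least $3n/8$ fresh leaves. This choice does not depend on the algorithm. For a fresh leaf $i$, the sets

$$\{i\},\quad I_0(\pi_1(i)),\quad\dots,\quad I_{T-1}(\pi_T(i))\tag{14}$$

are pairwise disjoint.

**Random operators.** Fix an algorithm. Our operators return the same output on every repetition, so a node's action in one round is described by a move.

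For each nonseparated pair, fix a common message

$$\psi(\mu,\mu')=\psi(\mu',\mu)\in O(\mu)\cap O(\mu').$$

For $\mu=(\mathbf v,g)$, take $\psi(\mu,\mu)=(\mathbf v,g(\mathbf v))$. For separated pairs, set $\psi(\mu,\mu')=\psi(\mu,\mu)$. Thus $\psi(\mu,\mu')\in O(\mu)$ always holds.

Define $\Omega_t$ inductively. It contains every move that a node can make in round $t$, for some $x\in\mathcal X$, when every move $\mu$ in each earlier round $s$ was answered by $\psi(\mu,\mu')$ for some $\mu'\in\Omega_s$. Each $\Omega_t$ is finite, because $\mathcal X$ is finite and random choices have finitely many outcomes.

A *plan* specifies, for every leaf $i$:

- a symmetric stochastic matrix $P_i$ indexed by $\mathcal X$;
- a law $\kappa_{i,t}(\cdot\mid x,x',\mu)$ on $\Omega_t$, for every $t\in[T]$, $x,x'\in\mathcal X$ and $\mu\in\Omega_t$.

The plans form a nonempty compact convex subset of a finite-dimensional space.

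A plan defines the following experiment. Draw $x$ uniformly from $\mathcal X$. Independently for each leaf $i$, draw a decoy $x_i'\sim P_i(x,\cdot)$. Then draw independent table entries

$$m_{i,t}(\mu)\sim\kappa_{i,t}(\cdot\mid x,x_i',\mu),\qquad t\in[T],\ \mu\in\Omega_t .$$

The nodes are not told the decoys or the tables. In round $t$, the move $\mu$ of core node $\pi_t(i)$ produces the message $\psi(\mu,m_{i,t}(\mu))$. The move $\mu$ of a leaf produces $\psi(\mu,\mu)$.

Let the *seed* of a node consist of its private randomness and, for a leaf, its decoy and tables. Given $x$, the seeds are independent. By induction, the history of node $u$ after round $t$, and its next move, are functions of $x$ and the seeds in $I_t(u)$.

Let $\nu_{i,t}^x$ be the conditional law, given $x$, of the move of $\pi_t(i)$ in round $t$. Its entries are polynomials in the entries of the plan. In particular, they depend continuously on the plan.

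**A plan that fits its own execution.** The decoys must be suited to these laws, but the laws themselves depend on the decoys. We resolve this by a fixed point. Say that a plan *fits* a collection of laws $\nu$ if, for all values of the free indices,

$$\nu_{i,t}^x(\mu)\,\kappa_{i,t}(\mu'\mid x,x',\mu)=\nu_{i,t}^{x'}(\mu')\,\kappa_{i,t}(\mu\mid x',x,\mu'),\tag{15}$$

$$\sum_{\mu,\mu'\text{ separated}}\nu_{i,t}^x(\mu)\,\kappa_{i,t}(\mu'\mid x,x',\mu)\le D(\nu_{i,t}^x,\nu_{i,t}^{x'}),\tag{16}$$

$$\frac1{|\mathcal X|}\sum_{x,x'}P_i(x,x')\Big[\mathbb 1\{x=x'\}+\sum_tD(\nu_{i,t}^x,\nu_{i,t}^{x'})\Big]\le\frac12.\tag{17}$$

Every collection $\nu$ has a fitting plan. To satisfy (15) and (16), take an optimal coupling for each unordered pair $x\ne x'$ and use its two conditional laws. Define them arbitrarily at points of probability zero. For $x=x'$, use the identity coupling.

To satisfy (17), apply Lemma 5.2 repeatedly to remove pairs from $\mathcal X$ with $\sum_tD\le1/4$. By (12), this can continue until fewer than $|\mathcal X|/4$ points remain. Let $P_i$ exchange the two points of each removed pair and fix the remaining points. Since $D(\nu,\nu)=0$, the left side of (17) is at most $1/4+1/4$.

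Now associate to each plan the set of plans that fit the laws it generates. This set is nonempty. It is convex because (15)–(17) are linear in the fitting plan. The correspondence has a closed graph because the laws and $D$ are continuous. Kakutani's theorem [21] states that such a correspondence on a nonempty compact convex subset of Euclidean space has a fixed point. We use a fixed point from now on.

**The error of a fresh leaf.** Let $i$ be fresh. Let $\mu_t$ be the move of $\pi_t(i)$ in round $t$, and put $\mu_t'=m_{i,t}(\mu_t)$ and $x'=x_i'$. By (14), given $x$, the moves $\mu_1,\dots,\mu_T$ and the seed of $i$ are mutually independent. The joint law of $(x,x',(\mu_t,\mu_t')_{t\le T})$ is therefore

$$\frac{P_i(x,x')}{|\mathcal X|}\prod_{t=1}^T\nu_{i,t}^x(\mu_t)\,\kappa_{i,t}(\mu_t'\mid x,x',\mu_t).\tag{18}$$

These variables are also independent of the private randomness of $i$. By (15) and the symmetry of $P_i$, the law (18) is invariant under exchanging all primed and unprimed variables.

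Let $E$ be the event that $x\ne x'$ and no pair $\mu_t,\mu_t'$ is separated. This event is invariant under the exchange, and (16)–(17) give $\mathbb P(E)\ge1/2$.

The output $\mathbf y$ of leaf $i$ depends only on its private randomness and the messages $\psi(\mu_t,\mu_t')$. On $E$, the exchange leaves these messages unchanged. Hence, by (13),

$$\mathbb Ef^x(\mathbf y)\ge\mathbb E\big[\mathbb 1_Ef^x(\mathbf y)\big]=\frac12\mathbb E\big[\mathbb 1_E\big(f^x(\mathbf y)+f^{x'}(\mathbf y)\big)\big]\ge\frac1{32}.$$

At least $3n/8$ nodes are fresh leaves, so the expected error of the experiment is at least $3/256$.

**Deterministic operators.** The instance, decoys and tables are independent of the algorithm's private randomness. Fix values of them for which the conditional expected error is at least $3/256$.

If tags are prescribed functions, a node's move in a given round is determined by its vector $\mathbf v$. When this move belongs to $\Omega_t$, define $Q_{j,t}(\mathbf v)$ as the vector part of the message specified above. Otherwise set $Q_{j,t}(\mathbf v)=\mathbf v$.

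If the algorithm makes no random choices, there is now only one execution. Define $Q_{j,t}$ as specified at the vector submitted in that execution, and as the identity elsewhere.

In both cases, the operators are deterministic maps fixed in advance, all their outputs are acceptable, and they reproduce the conditioned experiment. This proves Theorem 5.1. Since $3/256>1/100$, it also completes Theorem 4.1. ∎

**Remark 5.1.** Strong convexity of the global objective does not remove the threshold. If the bounded-gradient condition is dropped, the same proof applies with $\phi(s)=s^2/2$, for which $f^x$ is a quadratic with condition number one.

## 6 Conclusion and Future Work

We have determined the fidelity needed for scalable convex optimization on time-varying networks. The threshold is $1/2$ when nodes send only compressed vectors, and $1/(K+1)$ when they add a $K$-valued tag. Above it, Coded-SGD attains an accelerated rate with linear speedup. Below it, the worst-case number of rounds on large networks is nearly linear in the dimension.

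The lower bound describes what the fidelity assumption alone can guarantee. Its operators vary with the node and the round, and it does not assert that a particular operator such as Top-$k$ is hard. It also uses the absence of a pre-shared random key hidden from the operators. The proof of Proposition 4.1 shows that such a key, once distributed, replaces the tags.

Three questions remain. The first is the critical case $\omega=1/(K+1)$. The second is the exact dependence on $n$ in (3). The third is computational: our codes are random and decoded by exhaustive search, so a practical version of Coded-SGD needs efficiently decodable codes.

## Appendix A. Proof of Lemma 3.1

Choose $2^{\lfloor rd\rfloor}$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. Suppose $\ell+1$ of them lie in a ball of radius $\rho$, and let $\mathbf m$ be their mean. Their average squared distance from $\mathbf m$ equals $1-\|\mathbf m\|^2$ and is at most $\rho^2$. Hence $\|\mathbf m\|^2\ge\omega$.

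For fixed indices, $(\ell+1)d\|\mathbf m\|^2=\sum_{j=1}^dZ_j^2$, where the $Z_j$ are independent normalized sums of random signs. We have $\mathbb Ee^{sZ_j}\le e^{s^2/2}$. Integrating over a centered Gaussian $s$ of variance $2\lambda<1$ gives $\mathbb Ee^{\lambda Z_j^2}\le(1-2\lambda)^{-1/2}$. With $\lambda=(1-1/a)/2$, Markov's inequality yields

$$\mathbb P(\|\mathbf m\|^2\ge\omega)\le e^{-d(a-1-\log a)/2}=e^{-(\ell+1)rd}.$$

There are at most $2^{(\ell+1)rd}/2$ index sets, so the probability of an overfull ball is less than $1/2$. Since $r<1/2$, the probability that two codewords coincide is at most $2^{2rd-d}/2<1/2$. A code with both required properties therefore exists. ∎

## Appendix B. Proof of Lemma 4.1

Fix one of the $2d$ coordinates. Let $u\in[-h,h]^n$ hold its values across the nodes, and let $u_0$ be its initial value. It suffices to obtain

$$\frac1n\mathbb E\|u-Ju_0\|^2\le(h\xi/C_0)^2.\tag{19}$$

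Summing (19) over the coordinates and using $\|U\|_2\le1$ then proves $\xi$-accuracy.

(a) The list in Algorithm 1 contains the transmitted word and has at most $K$ elements, so decoding is exact. The update $u\leftarrow A_t\hat u$ stays in $[-h,h]^n$, and $\|\hat u-u\|_\infty\le h2^{-b}$. Since $\|A_t\|_2\le1$, after $S$ rounds,

$$\frac{\|u-Ju_0\|}{\sqrt n}\le(1-\delta)^Sh+Sh2^{-b}\le\frac{h\xi}{C_0}.$$

As $\lfloor rd/b\rfloor\ge rd/(2b)$, there are at most $\lceil4b/r\rceil$ blocks.

(b) A node can send one bit without error by submitting either zero or a unit vector. An acceptable output is zero in the first case and nonzero in the second.

Use the same Kashin representation, and process the coordinates one at a time. In each round, node $i$ sends a random $\hat u_i\in\{-h,h\}$ with conditional mean $u_i$. The nodes update

$$u\leftarrow(1-\eta)u+\eta A_t\hat u=W_tu+\eta A_t(\hat u-u),\qquad W_t=(1-\eta)\mathbf I+\eta A_t .$$

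For $0<\eta\le1$, the values stay in $[-h,h]$, and $\|W_t-J\|_2\le1-\eta\delta$. The rounding errors are martingale differences, and the matrices are fixed in advance. After $S'$ rounds, the left side of (19) is therefore at most

$$h^2\big(e^{-2\eta\delta S'}+S'\eta^2\big).$$

Take $\lambda=\log(2C_0/\xi)$, $S'=\lceil2C_0^2\lambda^2/(\delta\xi)^2\rceil$ and $\eta=\lambda/(\delta S')\le1$. The two terms in parentheses are at most $\xi^2/(4C_0^2)$ and $\xi^2/(2C_0^2)$, which proves (19). ∎

## Appendix C. Proof of Proposition 4.1

We distribute a short key and use it to authenticate list elements, in the manner of [16].

Put $k=\lfloor\omega d/10\rfloor$. Since $k+\beta\le\omega d/5$, Lemma 3.1 and Example 3.1 give a code for words of length $k+\beta$ with list size $\ell$.

Let $Y=5(k+\beta)4^\beta$. There are functions $\chi_1,\dots,\chi_Y:\{0,1\}^k\to\{0,1\}^\beta$ such that, for uniform $y\in[Y]$,

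$$\mathbb P\big(\chi_y(s)=e,\ \chi_y(s')=e'\big)\le2\cdot4^{-\beta}\qquad\text{for all }s\ne s'\text{ and all }e,e'.\tag{20}$$

Indeed, for independent random functions, Chernoff's bound shows that one such inequality fails with probability at most $\exp(-5(k+\beta)/3)$. There are at most $4^{k+\beta}$ inequalities, so the total failure probability is below one.

Node 1 draws $y$ and distributes its $O(\beta+\log d)$ bits one at a time. For each bit, the nodes run $\lceil\delta^{-1}\log(2n)\rceil$ rounds. Nodes that know the bit is one submit a unit vector, and the others submit zero. Every entry of the product of the weight matrices over these rounds is at least $1/(2n)$. Hence a time-respecting path leads from node 1 to every node, and all nodes learn the bit.

Now run Coded-SGD, transmitting a word $s$ through the codeword $\mathbf c(s,\chi_y(s))$. A receiver takes the first list element of the form $(s',\chi_y(s'))$.

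Fix $s$, a sender and a round. Given $\chi_y(s)=e$, the accepted output is independent of $y$, and its list has at most $\ell$ elements. Summing (20) over $e$ and over this list bounds the probability of an incorrect valid element by $2\ell\,2^{-\beta}$.

In the execution where all words are delivered correctly, the words are independent of $y$. The real execution agrees with it until the first incorrect decoding. A union bound over at most $nT$ messages shows that the executions differ with probability at most $2\ell nT2^{-\beta}\le T^{-2}$.

All outputs lie in the ball of radius $R$, so their error is always at most $2LR^2$. Decoding failures therefore add at most $2LR^2/T^2$ to (5). ∎
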